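# The Approximation Threshold of Multi-level Vertical Orderings with Spare Width

Claude

*Autonomous unpublished manuscript*

The *multi-level vertical ordering (MLVO)* problem asks for a grid drawing of a level graph that minimizes the *non-verticality*, the sum of the squared horizontal edge lengths. Chimani and Hungerländer found that a semidefinite programming (SDP) relaxation performs very well on this problem. We prove a worst-case guarantee for their relaxation when a little spare width is allowed, together with a nearly matching hardness result.

Let the graph have $n$ nodes, at most $\omega$ per level, and let $v_\infty$ be its optimum over drawings of unrestricted width. For $0<\varepsilon\le1$, we round the relaxation in randomized polynomial time to a drawing of width at most $(1+\varepsilon)\omega$ and expected non-verticality $O(\varepsilon^{-4}(v_\infty\log^4\omega+|E|\log^3\omega))$. For fixed $\varepsilon$, this is an $O(\log^4 n)$-approximation whenever $v_\infty=\Omega(|E|)$.

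The exponent 4 is optimal. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has ratio $o(\log^4n/(\log\log n)^8)$, even with unlimited width and on proper level graphs with $v_\infty\ge|E|$. For arbitrary proper level graphs we obtain ratio $O(\varepsilon^{-4}\log^5n)$ at width $(1+\varepsilon)\omega$, with no additive term.

*Key words:* Quadratic ordering problem, SDP rounding, Gaussian fields, hardness of approximation, layered graph drawing.

## 1. Introduction

Chimani and Hungerländer [6] proposed to order the levels of a layered drawing so that its edges are nearly vertical. They modeled this task as a quadratic ordering problem and obtained small optimality gaps on benchmark graphs by combining an SDP bound with a rounding heuristic. This raises two questions: what can be guaranteed about the relaxation, and could another efficient method do substantially better? We know of no published approximation ratio or inapproximability result for MLVO.

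For a single ordering, Blum et al. [2] gave polylogarithmic SDP-based approximations for the bandwidth and for the sum of squared edge lengths. Feige [9] introduced volume-respecting embeddings for bandwidth, and Dunagan and Vempala [8] combined the two approaches. The closest problem with many orderings is dynamic minimum linear arrangement, where costs are linear and every ordering has the same node set. Janfaza and Qaempanah [13] approximate it within $O(\sqrt{\log n}\log^*n)$. For fixed orderings and linear costs, Jünger et al. [14] compute optimal coordinates under a width bound.

We answer both questions for drawings that may exceed the minimum width $\omega$ by a factor $1+\varepsilon$. Theorem 4 rounds the weakest SDP of [6] with a multiplicative loss of $O(\varepsilon^{-4}\log^4\omega)$ and an additive loss of $O(\varepsilon^{-4}\log^3\omega)$ per edge, for any number of levels. Theorem 9 shows that the exponent 4 cannot be lowered unless NP has randomized quasi-polynomial algorithms. Under this assumption, the approximation threshold with fixed $\varepsilon>0$ is therefore $(\log n)^{4\pm o(1)}$ on graphs whose optimum is at least $|E|$. Our hardness result also covers width exactly $\omega$, but our algorithms need $\varepsilon>0$.

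Both proofs turn on the same two effects. Nodes of one level can pile up through collisions on each of about $\log n$ distance scales. On the worst of many levels, about $\log n$ such piles can coincide. Making room stretches edges by $\log^2n$, and the objective squares this factor.

Our rounding follows Feige [9] in bounding the probability that many nodes land close together. We do this through conditional variances, as in Berman's local nondeterminism [1]. The new ingredient is Lemma 2, which sums the resulting bounds over all scales at a cost of only $\sqrt{\log\omega}$.

Our reduction uses the color symmetry of Feige et al. [10], recursive composition in the spirit of Halperin and Krauthgamer [11], and the reuse of random seeds along expanders from Impagliazzo et al. [12]. Making piles coincide adapts the clique arguments for vector scheduling of Chekuri and Khanna [5] and Sandeep [16], including Sandeep's use of lexicographic products. The new ingredient is the telescoping argument in Lemma 8, which accumulates collisions over the scales.

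Sections 2 and 3 introduce the model and the relaxation. Sections 4 and 5 prove the upper and lower bounds. As usual, we treat SDP solutions and Gaussian samples as exact.

## 2. Verticality and Width

A *level graph* $G=(V,E)$ has nonempty levels $V_1,\dots,V_p$ that partition $V$, and every edge joins two different levels. It is *proper* if edges only join consecutive levels. We put $n:=|V|$ and $\omega:=\max_i|V_i|\ge2$.

A *drawing* is a map $X:V\to\mathbb Z$ that is injective on each level. Its *width* is $\max X-\min X+1$, and its *non-verticality* is
$$\mathfrak d(X):=\sum_{uv\in E}(X(u)-X(v))^2.$$
Let $v_*$ be the minimum over drawings of width $\omega$, which is the *wide* alignment scheme of [6]. Let $v_\infty\le v_*$ be the minimum over all drawings. The *narrow* scheme of [6] is more restrictive, so guarantees relative to $v_\infty$ also hold relative to the optima of both schemes.

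**The Additive Term.** A term proportional to $|E|$ is harmless when the optimum is $\Omega(|E|)$. All lower bounds in [6, Table 3], for example, exceed $0.6|E|$. Moreover, $\mathfrak d(X)+|E|$ is the total squared Euclidean edge length of a proper drawing with unit distance between levels.

For non-proper graphs, some additive term is unavoidable. Given a graph $H$, create for each edge $ab$ a level with two nodes labeled $a$ and $b$. Join equally labeled nodes by a path, and add a level of $q$ isolated nodes. Drawings with $\mathfrak d=0$ correspond to colorings of $H$. A purely multiplicative guarantee at width $2\omega$ would thus color $q$-colorable graphs with $2q$ colors, which is NP-hard when $q$ is part of the input [15].

## 3. Semidefinite Relaxation

Deleting empty columns shows that $v_\infty$ is attained within width $n$. Hence $v_\infty$ is the optimum of the ordering problem in which every level is padded to $n$ nodes with isolated dummies.

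For this instance, the relaxation $(\mathtt{SDP}_1)$ of [6] has the following vector form. There is a unit vector $y_0$, and there are unit vectors $y_{uv}=-y_{vu}$ for distinct nodes of a common level. Any three nodes of a level satisfy the *3-cycle equation*
$$\langle y_{vu},y_{wu}\rangle+\langle y_{uv},y_{wv}\rangle+\langle y_{uw},y_{vw}\rangle=1.\tag{1}$$
The position of $u$ is represented by $x_u:=\frac12\sum_{w}(y_0+y_{wu})$, where $w$ ranges over the other nodes of its level. The objective is to minimize $\sum_{uv\in E}|x_u-x_v|^2$. Its optimum $v_{\rm sdp}$ is at most $v_\infty$.

We need one property of this relaxation, a version of the quadratic degree constraints of [6] with an arbitrary center.

**Lemma 1.** *For every set $S$ of $\alpha$ nodes of one level and every vector $z$,*
$$\sum_{u\in S}|x_u-z|^2\ge\alpha(\alpha^2-1)/12.$$

*Proof.* Let $q_u:=\frac12\sum_{v\in S\setminus\{u\}}y_{vu}$. Then $\sum_{u\in S}q_u=0$, and (1) gives
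$$\sum_{u\in S}|q_u|^2=\tfrac14\Big(\alpha(\alpha-1)+2\tbinom\alpha3\Big)=\alpha(\alpha^2-1)/12.$$
For a node $w\notin S$ of the same level, (1) also gives
$$\sum_{u\in S}\langle q_u,y_{wu}\rangle=\tfrac12\sum_{\{u,v\}\subseteq S}\big(1-\langle y_{uw},y_{vw}\rangle\big)\ge0.$$
Hence $\sum_u\langle q_u,x_u-z\rangle\ge\sum_u|q_u|^2$, and the Cauchy–Schwarz inequality proves the claim. □

We now discard the dummies. Call a family $(x_u)_{u\in V}$ in $\mathbb R^D$ *spread* if every closed ball of radius $r\ge1$ contains the points of at most $16r$ nodes of any one level. By Lemma 1, every solution of $(\mathtt{SDP}_1)$ is spread.

## 4. Rounding $(\mathtt{SDP}_1)$ – Upper Bound

Fix a spread family and let $J:=\lceil\log_2\omega\rceil$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

### 4.1 A Gaussian Field

Let $\nu$ be the probability density on $\mathbb R^4$ proportional to $(1+|\xi|^2)^{-4}$. It satisfies $\int|\xi|^2\nu(\xi)\,d\xi=2$. Let $(F(u))_{u\in V}$ be the centered Gaussian vector with
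$$\operatorname{Cov}(F(u),F(v))=\sum_{j=0}^J4^j\kappa\big(2^{-j}|x_u-x_v|\big),\qquad \kappa(d):=\int e^{-|\xi|^2d^2/2}\,\nu(\xi)\,d\xi.$$
If $\Gamma$ is a $4\times D$ matrix of independent standard Gaussians, then
$$\kappa(|x|)=\mathbb E_\Gamma\int e^{\mathrm i\langle\xi,\Gamma x\rangle}\nu(\xi)\,d\xi.\tag{2}$$
Thus the covariance matrix is positive semidefinite. Since $1-\kappa(d)\le d^2$,
$$\mathbb E(F(u)-F(v))^2\le4J\,|x_u-x_v|^2.\tag{3}$$
For $T\subseteq V$, let $\sigma^2(u\mid T)$ be the conditional variance of $F(u)$ given $(F(z))_{z\in T}$. It is deterministic because $F$ is Gaussian.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for every spread family, every level $V_i$, every $k\ge1$ and every set $T$ of at most $k$ nodes,*
$$\sum_{u\in V_i}\big(1+\sigma^2(u\mid T)\big)^{-1/2}\le C_0\,k\sqrt J.$$

*Proof.* Write $u':=\Gamma x_u$ and $T':=\{z':z\in T\}$. For each $u$, choose coefficients $a_z$ with $\sigma^2(u\mid T)=\operatorname{Var}(F(u)-\sum_{z\in T}a_zF(z))$. For functions $\varphi$ on $\mathbb R^4$, put $\Lambda_u(\varphi):=\varphi(u')-\sum_za_z\varphi(z')$. Define
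$$Q_j(u):=4^j\int\big|\Lambda_u\big(e^{\mathrm i\langle\xi,\cdot\rangle/2^j}\big)\big|^2\nu(\xi)\,d\xi,\qquad Q(u):=\sum_{j=0}^JQ_j(u).$$
By (2), $\sigma^2(u\mid T)=\mathbb E_\Gamma Q(u)$. By Jensen's inequality it suffices to bound $\mathbb E_\Gamma\sum_u(1+Q(u))^{-1/2}$. We fix $\Gamma$ until the last step.

*Test functions.* Let $\varphi(y)=\int\hat\varphi(\xi)e^{\mathrm i\langle\xi,y\rangle}d\xi$ be smooth and compactly supported. For every $v\in\mathbb R^4$, Cauchy–Schwarz gives
$$\big|\Lambda_u\big(2^j\varphi((\cdot-v)/2^j)\big)\big|^2\le Q_j(u)\int|\hat\varphi|^2/\nu.\tag{4}$$
The last integral is finite and does not change when $\varphi$ is rotated.

Fix a smooth radial function $\chi$ that equals 1 for $|y|\le\frac12$ and 0 for $|y|\ge1$. Taking $\varphi=\chi$ and $v=u'$ shows
$$\operatorname{dist}(u',T')\ge2^j\quad\Longrightarrow\quad Q_j(u)\gtrsim4^j.\tag{5}$$
The nodes with $\operatorname{dist}(u',T')>2^J$ therefore contribute $O(\omega2^{-J})=O(1)$ in total. This also settles $T=\emptyset$.

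*Nets.* For $j\in\mathbb Z$, choose nested sets $N_{j+1}\subseteq N_j\subseteq T'$, where $N_j$ is maximal among the subsets with pairwise distances greater than $2^j$. Every point of $T'$ lies within distance $2^j$ of $N_j$.

A *pair* is a tuple $(v,j)$ with $0\le j\le J$ and $v\in N_j$. Let $m(v,j)$ be the largest integer $m$ with $0\le m\le\min\{j,J-j\}$ such that no point of $N_{j-m}\setminus\{v\}$ lies within distance $2^{j+m}$ of $v$. The value $m=0$ always qualifies. We claim that, for integers $m\ge1$,
$$\#\{(v,j):m(v,j)<m\}\le8mk.\tag{6}$$

At most $2mk$ pairs have $\min\{j,J-j\}<m$. For any other pair counted in (6), there is a point $w\in N_{j-m}\setminus\{v\}$ within distance $2^{j+m}$ of $v$. If $v\notin N_{j+m+1}$, charge the pair to $v$. Otherwise $w\notin N_{j+m+1}$, and we charge the pair to $w$.

For fixed $j$, a point receives at most one charge of the second kind, because the points of $N_{j+m+1}$ are more than $2^{j+m+1}$ apart. So there are at most $2(|N_{j-m}|-|N_{j+m+1}|)$ charges for this $j$. The sum over $j$ telescopes to at most $2(2m+1)k$, which proves (6). Grouping the values of $1+m(v,j)$ by powers of two now gives
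$$\sum_{(v,j)}(1+m(v,j))^{-3/4}\lesssim kJ^{1/4}.\tag{7}$$

*A bound for each node.* Suppose $\operatorname{dist}(u',T')\le2^J$, and let $j\ge0$ be the least integer with $\operatorname{dist}(u',T')\le2^j$. Assign $u$ to a pair $(v,j)$ with $|u'-v|\le2^{j+1}$, and let $m:=m(v,j)$. We claim
$$1+Q(u)\gtrsim4^j(1+m).\tag{8}$$
This is trivial for $j=0$. For $j\ge1$ and $m\le3$, it follows from (5) at scale $j-1$.

Let $m\ge4$. Every point of $T'$ is either within $2^{j-m}$ of $v$ or farther than $2^{j+m-1}$ from $v$. Let $e$ be the unit vector in direction $u'-v$, and put
$$\varphi_l(y):=\langle e,y-v\rangle\,\chi((y-v)/2^l).$$
For $2\le t\le m-1$, the difference $\varphi_{j+t}-\varphi_{j-t}$ vanishes on $T'$, since both cutoffs are 1 at the near points and 0 at the far points. At $u'$ its value is $|u'-v|>2^{j-1}$. By (4), $Q_{j+t}(u)+Q_{j-t}(u)\gtrsim4^j$. Summing over $t$ proves (8).

*Summation.* For $z\in T$, let $\theta(z,j):=2^{-j}\,\#\{u\in V_i:|u'-z'|\le2^{j+1}\}$. By (8), Hölder's inequality and (7),
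$$\sum_{u\in V_i}(1+Q(u))^{-1/2}\lesssim1+\Big(\sum_{z\in T}\sum_{j=0}^J\theta(z,j)^3\Big)^{1/3}\big(kJ^{1/4}\big)^{2/3}.\tag{9}$$
In four dimensions, $\Pr[|\Gamma x|\le r]\le(r/|x|)^4$. Group the nodes $u$ by the dyadic size of $|x_u-x_z|$. Since the family is spread, the triangle inequality in $L^3$ gives
$$\big(\mathbb E_\Gamma\,\theta(z,j)^3\big)^{1/3}\lesssim2^{-j}\sum_{l\ge0}2^{j+l}\,2^{-4l/3}\lesssim1.$$
The expectation of (9) is therefore $O(1+(kJ)^{1/3}k^{2/3}J^{1/6})=O(k\sqrt J)$. □

### 4.2 From the Field to a Drawing

We wrap the values of $F$ around a cycle of buckets. Lemma 2 implies that no bucket is likely to receive much more than its share of a level.

**Lemma 3.** *Given a spread family, $0<\varepsilon\le1$ and $R\ge\omega$, there are integers $b,s$ with $bs\le(1+\varepsilon)\omega$ and $s\lesssim\varepsilon^{-2}\log^{3/2}R$, and an efficiently samplable map $g:V\to\{0,\dots,b-1\}$, with the following properties.*

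*(a) For each level, with probability at least $1-R^{-2}$, no bucket $g^{-1}(a)$ contains more than $s$ of its nodes.*

*(b) $\mathbb E(g(u)-g(v))^2\lesssim1+J|x_u-x_v|^2$, and $g(u)=g(v)$ whenever $x_u=x_v$.*

*Proof.* Put $k:=\lceil12\varepsilon^{-1}\ln R\rceil$ and $s_0:=6C_0k\sqrt J/\varepsilon$. If $\omega<s_0$, take $b=1$ and $s=\omega$. Otherwise let
$$b:=\lfloor\omega/s_0\rfloor,\qquad s:=\lfloor(1+\varepsilon)\omega/b\rfloor\le4s_0.$$
Let $g(u)$ be the position of $\lfloor F(u)\rfloor\bmod b$ in the list $0,b-1,1,b-2,\dots$. Cyclically adjacent residues are at most two positions apart. Thus $|g(u)-g(v)|\le2|F(u)-F(v)|+2$, and (3) gives (b).

For a Gaussian $Y$ of variance $\sigma^2$, the sequence $\pi_a:=\Pr[\lfloor Y\rfloor=a]$ is unimodal. The probabilities of two residue classes differ by at most $\sum_a|\pi_{a+1}-\pi_a|=2\max_a\pi_a\le2\min\{1,1/\sigma\}$. So each class has probability at most $1/b+3(1+\sigma^2)^{-1/2}$.

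Let $Z$ count the nodes of $V_i$ in a fixed bucket. We condition successively and then apply Lemma 2 to the sums over $u_k,\dots,u_1$ in turn:
$$\begin{aligned}\mathbb EZ^k&\le\sum_{u_1,\dots,u_k\in V_i}\ \prod_{l=1}^k\Big(\frac1b+\frac3{\sqrt{1+\sigma^2(u_l\mid\{u_1,\dots,u_{l-1}\})}}\Big)\\&\le\Big(\frac\omega b+3C_0k\sqrt J\Big)^k\le\Big(\big(1+\tfrac\varepsilon2\big)\frac\omega b\Big)^k.\end{aligned}$$
Since $Z$ is an integer, Markov's inequality gives
$$\Pr[Z>s]\le\Big(\frac{1+\varepsilon/2}{1+\varepsilon}\Big)^k\le e^{-\varepsilon k/4}\le R^{-3}.$$
A union bound over the $b\le R$ buckets proves (a). □

**Theorem 4.** *For every level graph and $0<\varepsilon\le1$, a randomized polynomial-time algorithm finds a drawing $X$ of width at most $(1+\varepsilon)\omega$ with*
$$\mathbb E\,\mathfrak d(X)=O\big(\varepsilon^{-4}(v_{\rm sdp}\log^4\omega+|E|\log^3\omega)\big).$$

*Proof.* Apply Lemma 3 with $R=\omega$ to an optimal solution of $(\mathtt{SDP}_1)$. Give bucket $a$ the columns $as,\dots,as+s-1$. If the event in (a) holds for a level, place its nodes in distinct columns of their buckets. Otherwise place them in distinct columns among $0,\dots,\omega-1$.

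If the event holds for the levels of both $u$ and $v$, then $|X(u)-X(v)|\le s(|g(u)-g(v)|+1)$. The other case has probability at most $2\omega^{-2}$ and costs at most $4\omega^2$. So an edge $uv$ has expected cost $O(s^2(1+J|x_u-x_v|^2))$. Summing over the edges proves the theorem. □

In particular, the ratio for the objective $\mathfrak d+|E|$ is $O(\varepsilon^{-4}\log^4\omega)$ on every level graph.

**Proper MLVO.** For proper graphs we can remove the additive term at the price of one more logarithm. We use spreading metrics of negative type, as in [4]. A pseudometric $\rho$ has *negative type* if $\rho(u,v)=|z_u-z_v|^2$ for some vectors $z_u$. By Chang, Naor and Ren [3], every such pseudometric on $n$ points has a Euclidean embedding $\phi$ with
$$\rho(u,v)\le|\phi(u)-\phi(v)|\lesssim\sqrt{\log n}\;\rho(u,v).$$
Such an embedding can be found by semidefinite programming.

**Theorem 5.** *For every proper level graph and $0<\varepsilon\le1$, a randomized algorithm finds, in expected polynomial time, a drawing of width at most $(1+\varepsilon)\omega$ and expected non-verticality $O(\varepsilon^{-4}\log^5n)\cdot v_\infty$.*

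*Proof.* Minimize $\sum_{e\in E}\max\{\rho(e),\rho(e)^2\}$ over pseudometrics of negative type satisfying
$$\sum_{u\in S}\rho(w,u)\ge\lfloor|S|^2/4\rfloor\qquad\text{for all }w\in S\subseteq V_i\text{ and all }i.$$
This program is convex, and the displayed constraints can be separated by sorting. Every drawing gives the feasible solution $\rho(u,v)=|X(u)-X(v)|$, so the optimum is at most $v_\infty$.

Distinct nodes of a level have distance at least 1. Hence the edges with $\rho(e)<\frac12$ form node-disjoint paths, each with one node on every level of some interval. We regard the remaining nodes as trivial paths. Walk along each path, and delete the current edge whenever it brings the $\rho$-length accumulated since the last deletion above 1. Call the resulting pieces *segments*. Each has $\rho$-length at most 1. At most $v_\infty$ edges were deleted and at most $2v_\infty$ edges have $\rho(e)\ge\frac12$, so at most $3v_\infty$ edges lie outside the segments.

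Let $x_u$ be the image under $\phi$ of the first node of the segment of $u$. If the points of $\alpha$ nodes of a level lie in a ball of radius $r$, then $(\alpha^2-1)/4\le(\alpha-1)(2r+2)$. Hence $\alpha\le8r+7$, and the family is spread.

Apply Lemma 3 with $R=n$, repeating until the event in (a) holds for all levels. Each trial succeeds with probability at least $\frac12$, so conditioning on success at most doubles the expectations in (b).

Every segment lies in one bucket. The segments of a bucket are intervals of levels, and at most $s$ of them meet any level. Greedy interval coloring gives each segment a single column of its bucket. Edges inside segments then cost nothing. Every other edge $e$ has expected cost $O(s^2(\rho(e)+2)^2\log^2n)$, and these costs sum to $O(\varepsilon^{-4}\log^5n)\cdot v_\infty$. □

## 5. Inapproximability – Lower Bound

The notation in this section is independent of Section 4. We use two known results.

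- There is $c_0>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs (*yes-instances*) from 5-regular graphs in which every 3-coloring leaves at least a $c_0$ fraction of the edges monochromatic (*no-instances*) [10].
- For $0<\lambda<1$ there is $d=(2/\lambda)^{O(1)}$ such that, on any given finite set, one can efficiently construct a $d$-regular multigraph whose transition matrix has norm at most $\lambda$ on functions of mean zero. Such *$\lambda$-expanders* arise from constant-degree expanders (see, e.g., [7]) by adding loops and taking powers.

### 5.1 Blocks and Teams

Let $H$ be a 5-regular graph on $N$ vertices. An *item* is a pair $(e,\alpha)$, where $e$ is an edge of $H$ and $\alpha$ is one of the six proper 3-colorings of its ends. Let $A$ be the set of items.

For every vertex $v$, every ordered pair $(e,e')$ of edges at $v$ (possibly equal), and every color $i$, form the *block*
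$$\{(e,\alpha):\alpha(v)=i\}\cup\{(e',\alpha'):\alpha'(v)\ne i\}.$$
We count blocks with multiplicity. Every block has six items, and every item lies in 30 blocks. We write $\mathbb E_\beta$ for the average over blocks and put $c:=c_0/150$.

**Lemma 6.** *For a yes-instance, some map $\operatorname{col}:A\to\{0,\dots,5\}$ is bijective on every block. For a no-instance, every $S\subseteq A$ satisfies $\Pr_\beta[|S\cap\beta|\ne1]\ge c$, and every $z:A\to\mathbb R_{\ge0}$ satisfies*
$$c\,\bar z^2\le4\Big(\mathbb E_\beta\sum_{a\in\beta}z_a^2-\bar z^2\Big)+76\,\mathbb E_\beta\sum_{a\ne b\in\beta}z_az_b,\tag{10}$$
*where $\bar z:=\mathbb E_\beta\sum_{a\in\beta}z_a$ and the last sum is over ordered pairs.*

*Proof.* Fix a proper 3-coloring of $H$. Label $(e,\alpha)$ with the unique permutation of the three colors that turns this coloring into $\alpha$ on $e$. Every block receives all six permutations.

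Now let $H$ be a no-instance. Call $v$ *clean* if each of its 75 blocks meets $S$ exactly once. For a clean $v$, the blocks with $e=e'$ show that $S$ contains exactly one item of each edge at $v$. The other blocks show that these items agree on the color of $v$. This properly colors the subgraph induced by the clean vertices. Hence at least $c_0N/2$ vertices are not clean, which gives the claim about $S$.

For (10), assume $\bar z>0$ and take $S:=\{a:z_a\ge\bar z/12\}$. Put $Z_\beta:=\sum_{a\in\beta}z_a$ and $\Pi_\beta:=\sum_{a\ne b\in\beta}z_az_b$. A block that misses $S$ has $Z_\beta<\bar z/2$. A block that meets $S$ at least twice has $\Pi_\beta\ge\bar z^2/72$. The inequalities of Chebyshev and Markov give $c\bar z^2\le4\operatorname{Var}Z_\beta+72\,\mathbb E\Pi_\beta$. Expanding the variance yields (10). □

Two distinct words of equal length over $A$ *conflict* if their first differing letters lie in a common block. A *team* is a set of pairwise conflicting words.

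**Lemma 7.** *For a no-instance, every subset of $A^t$ of density greater than $6^{-t}(1-c/2)^t(12/c)^r$ contains a team of size $2^r$.*

*Proof.* By Lemma 6, a set of items that meets every block at most once has density at most $(1-c)/6$. Let $\delta(t,r)$ be the largest density of a subset of $A^t$ with no team of size $2^r$.

Split such a subset according to the first letter. Two letters whose parts both contain a team of size $2^{r-1}$ cannot share a block. Therefore
$$\delta(t,r)\le\tfrac{1-c}6\,\delta(t-1,r)+\delta(t-1,r-1).$$
Since $\delta(t,0)=0$ and $\delta(0,r)\le1$, induction gives $\delta(t,r)\le(\frac{1-c}6+\frac c{12})^t(12/c)^r$. □

### 5.2 Tests

Let $L=2^r$ be larger than a suitable absolute constant. Choose $t\ge r$ with $t=O(r)$ and $(1-c/2)^t(12/c)^r<1/(18L^4)$. Put
$$h:=t+L,\qquad\eta:=6^{-t-1}L^{-4},\qquad\lambda^2:=\eta/(5L).$$
Our $\lambda$-expanders then have degree $d=L^{O(1)}$. A *leaf* is a word $w\in A^h$, and $w^{(j)}$ denotes $w$ without its last $j$ letters.

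We define sets $\Sigma_0,\dots,\Sigma_L$ of *seeds* and fix a $\lambda$-expander on each. Every seed $\sigma\in\Sigma_j$ selects a team $W(\sigma)\subseteq A^j$ of size $6^j$.

- The single seed in $\Sigma_0$ selects the empty word.
- A seed in $\Sigma_j$ consists of a block $\beta$, a seed $\sigma\in\Sigma_{j-1}$, and, for each $a\in\beta$, one of the $d$ neighbors $\sigma_a$ of $\sigma$. It selects $\bigcup_{a\in\beta}aW(\sigma_a)$, where juxtaposition denotes concatenation.

By regularity and induction, a uniform seed in $\Sigma_j$ selects all words of $A^j$ with the same probability.

A *test* is specified by a team $\{x_1,\dots,x_L\}\subseteq A^t$, a seed $\sigma\in\Sigma_L$, and neighbors $\sigma_1,\dots,\sigma_L$ of $\sigma$, which need not be distinct. It consists of the leaves $\bigcup_ix_iW(\sigma_i)$, and these again form a team. The number $\tau$ of tests satisfies
$$\tau\le|A|^{tL}(75Nd^6)^Ld^L=2^{O(L\log L\log N)}.\tag{11}$$

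**Lemma 8.** *Let $H$ be a no-instance, let $c_1:=c/10^5$, and let $\psi$ map words to integers. Suppose that at least half of the leaves are declared good, and that every good leaf $w$ satisfies*
$$|\psi(w)-\psi(w^{(j)})|\le6^j\tag{12}$$
*for $j=h$ and for at least half of the indices $j\in\{1,\dots,L\}$. Then some test contains at least $c_1L^2$ good leaves with the same value of $\psi$.*

*Proof.* We may assume that no test contains more than $L^2$ good leaves with the same value. Call $x\in A^t$ *rich* if at least a quarter of the leaves extending it are good. At least a third of the words in $A^t$ are rich. For the next two steps, fix a rich $x$.

*Collisions over the scales.* Let $0\le j\le L$, let $v$ be a word of length $h-j$ extending $x$, and let $\sigma\in\Sigma_j$. For $y\in\mathbb Z$, let $\mu_v^\sigma(y)$ count the good leaves $w\in vW(\sigma)$ with $\psi(w)=y$. Put $m_v:=\mathbb E_\sigma\mu_v^\sigma$. With norms in $\ell_2(\mathbb Z)$ and with $v$ uniform among these words, define
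$$P_j:=6^{-j}\,\mathbb E_v\|m_v\|^2,\qquad S_j:=6^{-j}\,\mathbb E_{v,\sigma}\|\mu_v^\sigma\|^2,$$
$$I_j:=6^{-j}\,\mathbb E_{v,\beta}\sum_{a\ne b\in\beta}\langle m_{va},m_{vb}\rangle\qquad(j\ge1).$$
We have $P_0\le1$ and $m_v=\mathbb E_\beta\sum_{a\in\beta}m_{va}$. Apply (10) to $z_a=m_{va}(y)$, sum over $y$, and average over $v$. This gives
$$cP_j\le4(P_{j-1}-P_j)+76I_j.\tag{13}$$

Next expand $\|\sum_{a\in\beta}\mu_{va}^{\sigma_a}\|^2$. The cross terms are nonnegative, so $S_j\ge S_{j-1}$. For $a\ne b$, the seeds $\sigma_a,\sigma_b$ are independent neighbors of a uniform seed. The expander property therefore gives
$$\mathbb E\langle\mu_{va}^{\sigma_a},\mu_{vb}^{\sigma_b}\rangle\ge\langle m_{va},m_{vb}\rangle-\tfrac{\lambda^2}2\big(\mathbb E\|\mu_{va}^{\sigma_a}\|^2+\mathbb E\|\mu_{vb}^{\sigma_b}\|^2\big).$$
Hence $S_j\ge S_{j-1}+I_j-5\lambda^2S_{j-1}$, and $\sum_jI_j\le(1+5\lambda^2L)S_L\le2S_L$.

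Let $g_j$ be the fraction of the leaves extending $x$ that are good and satisfy (12) for $j$. The average of $g_1,\dots,g_L$ is at least $\frac18$. On average over $v$, the function $m_v$ has mass at least $6^jg_j$ on the at most $3\cdot6^j$ integers within distance $6^j$ of $\psi(v)$. Cauchy–Schwarz gives $P_j\ge g_j^2/3$, so $\sum_{j=1}^LP_j\ge L/192$.

Summing (13) now yields $cL/192\le4+152S_L$. As $L$ is large,
$$S_L\ge2c_1L.\tag{14}$$

*Large piles.* The word $x$ belongs to a team of size $6^t\ge L$: choose a block containing each of its letters and take the product of these blocks. So every set $xW(\sigma)$ with $\sigma\in\Sigma_L$ is part of a test, and $\mu_x^\sigma\le L^2$. Also $\sum_y\mu_x^\sigma(y)\le6^L$. It follows that
$$\|\mu_x^\sigma\|^2\le c_1L\,6^L+L^4\,\#\{y:\mu_x^\sigma(y)\ge c_1L\}.$$
By (14) and $c_1L\ge1$,
$$\sum_y\Pr_\sigma[\mu_x^\sigma(y)\ge c_1L]\ge6^L/L^4.$$
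By (12) for $j=h$, all good leaves take their values in one set $Y$ of at most $3\cdot6^h$ integers. Call $y$ *heavy* for $x$ if the probability above is at least $\eta$. Since $\eta|Y|\le6^L/(2L^4)$, at least $6^L/(2L^4)$ integers in $Y$ are heavy for $x$.

*Coinciding piles.* By averaging, some $y\in Y$ is heavy for at least a $6^{-t}/(18L^4)$ fraction of $A^t$. By Lemma 7, it is heavy for all members of a team $\{x_1,\dots,x_L\}$.

Each set $F_i:=\{\sigma:\mu_{x_i}^\sigma(y)\ge c_1L\}$ has density at least $\eta$ in $\Sigma_L$. By the expander property and Chebyshev's inequality, at most a $\lambda^2/\eta=1/(5L)$ fraction of the seeds have no neighbor in $F_i$. Thus some seed has a neighbor $\sigma_i\in F_i$ for every $i$. The corresponding test contains at least $L\cdot c_1L$ good leaves with value $y$. □

### 5.3 The Level Graph

**Skeleton.** For every leaf $w$ and every *class* $j\in\{0,1,\dots,L,h\}$, create a path of $6^jB$ edges that starts at a node named $w$. The even integer $B$ is fixed below. For $j\ge1$, the path ends at a node named $w^{(j)}$. The path of class 0 is the *body* of $w$. Nodes with the same name are identified, and all other nodes belong to only one path. The union of these $K:=(L+2)|A|^h$ paths is the *skeleton*.

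Put
$$s:=13K^2,\qquad M:=\tau s,\qquad U_0:=ML6^h|A|^h,\qquad U:=U_0B.$$

**Levels.** Every level of $G$ contains a copy of every skeleton node, and copies of the same node on consecutive levels are adjacent. In addition, each pair of consecutive levels carries exactly one of the following gadgets.

- A *test gadget* occurs once for each test. For each leaf $w$ of the test, take the $B$ nodes of its body other than $w$. Join the earlier copy of each such node to $s$ new *pendant* nodes on the later level.
- A *path gadget of class $j$* occurs $M6^{h-j}$ times if $1\le j\le L$, and $ML6^{h-j}$ times if $j\in\{0,h\}$. For every edge $uv$ of a path of class $j$, oriented away from its leaf, it joins the earlier copy of $u$ to the later copy of $v$.

The number of levels is $p\le4ML6^h$ and does not depend on $B$. Set $B:=2pL^4U_0$. Finally, pad every level with isolated nodes to exactly $\omega:=2s(2\cdot6^hB+1)$ nodes, so that the narrow and wide schemes coincide.

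The graph $G$ is simple and proper. By (11), it can be constructed in time $2^{O(L\log L\log N)}$, and
$$2^L\le n\le2^{O(L\log L\log N)}.\tag{15}$$

The path gadgets have $3U$ edges in total and the test gadgets have at most $U$. There are at most $p\cdot2K6^hB\le8KU$ edges between copies of the same node. Thus $|E|\le12KU\le12K^3s\tau B$. On the other hand, the test gadgets contain at least $\tau B$ edge-disjoint stars, and each costs at least $s(s^2-1)/12\ge12K^3s$ in any drawing. Hence $v_\infty\ge|E|$.

**Theorem 9.** *Suppose that a randomized polynomial-time algorithm, given a proper level graph with $v_\infty\ge|E|$, finds a drawing of arbitrary width with expected non-verticality at most $\varrho(n)\,v_*$.*

*(a) If $\varrho(n)=O((\log n)^{4-\delta})$ for some $\delta>0$, then every problem in NP has a randomized quasi-polynomial algorithm.*

*(b) If $\varrho(n)=o(\log^4n/(\log\log n)^8)$, then for every $\delta>0$, 3-SAT instances of size $m$ can be decided in randomized time $2^{O(m^\delta)}$. This contradicts the randomized Exponential Time Hypothesis.*

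*The same holds for the objective $\mathfrak d+|E|$.*

*Proof.* Let $\gamma:=c_1L^2/25$, so that $1\le\gamma\le L^2$. We show that $v_*\le64s^2U$ for a yes-instance and $v_\infty>\gamma^2s^2U$ for a no-instance.

*Yes-instances.* For a node named $a_1\cdots a_l$, put
$$\pi(a_1\cdots a_l):=B\sum_{i=1}^l\operatorname{col}(a_i)\,6^{h-i}.$$
The leaves of a test conflict pairwise, so they receive distinct multiples of $B$. Map the remaining nodes of the body of $w$ to $\pi(w)+1,\dots,\pi(w)+B$.

For a path of class $j\ge1$, the difference $\Delta:=\pi(w)-\pi(w^{(j)})$ is even and lies in $[0,6^jB]$. Map this path by taking $(6^jB-\Delta)/2$ unit steps to the right and all further steps to the left. Now $\pi$ maps the skeleton into $[0,2\cdot6^hB]$, and at most $2K\le s$ nodes share a value.

Replace each integer in this range by $2s$ consecutive columns. Give each skeleton node its own column among the first $s$ columns of its value, and use that column for all its copies. Put its pendant nodes into the other $s$ columns. No two pendant nodes collide, because the star centers of one test have distinct values of $\pi$.

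This drawing has width $\omega$. Only the at most $4U$ gadget edges are non-vertical, and each has horizontal length at most $4s$. Thus $v_*\le64s^2U$.

*No-instances.* Suppose that a drawing $X$ of any width has $\mathfrak d(X)\le\gamma^2s^2U$. For a skeleton node $u$, let $f(u)$ be the position of its first copy. Every copy of $u$, and every pendant node attached to one, is joined to that first copy by fewer than $p$ edges. By Cauchy–Schwarz, its position differs from $f(u)$ by at most
$$\sqrt{p\,\mathfrak d(X)}\le L^2s\sqrt{pU_0B}\le sB.\tag{16}$$

Put $\Theta:=6\gamma sB$. Call the class-$j$ path of $w$ *stretched* if it contains a node $u$ with $|f(u)-f(w)|>6^j\Theta$.

In every path gadget of class $j$, a skeleton path $u_0,\dots,u_\ell$ of that class gives a zigzag $u_0^-,u_1^+,u_1^-,u_2^+,\dots,u_\ell^+$ in $G$, where the signs mark earlier and later copies. It has fewer than $2\cdot6^jB$ edges, and all these zigzags are edge-disjoint. If the path is stretched, then by (16) the zigzag spans a horizontal distance of at least $6^j\Theta/2$. It therefore costs at least $6^j\Theta^2/(8B)$.

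Declare $w$ good if its paths of classes $0$ and $h$, and at least half of its other $L$ paths, are not stretched. By the multiplicities of the gadgets, every other leaf accounts for a cost of at least $ML6^h\Theta^2/(16B)$. If fewer than half of the leaves were good, we would have
$$\mathfrak d(X)\ge\frac{U\Theta^2}{32B^2}>\gamma^2s^2U.$$

So Lemma 8 applies with $\psi:=\lfloor f/\Theta\rfloor$ on the named nodes. It gives a test with at least $c_1L^2=25\gamma$ good leaves of equal value. These leaves have at least $25\gamma sB$ pendant nodes on one level. Their bodies are not stretched, so by (16) all these nodes lie in an interval of length at most $3\Theta+2sB\le20\gamma sB$. This contradicts the injectivity of $X$ on that level.

*Parameters.* The two cases differ by a factor $\gamma^2/64=\Omega(L^4)$. If $\varrho(n)=o(L^4)$, Markov's inequality shows that the assumed algorithm distinguishes them with bounded error.

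For (a), choose $L$ of order $(\log N)^a$ for a large constant $a$. By (15), $\log n=O(L^{1+1/a}\log L)$. Hence $(\log n)^{4-\delta}=o(L^4)$, and the running time is quasi-polynomial in $N$.

For (b), choose $L$ of order $N^{\zeta}$ for an arbitrarily small constant $\zeta>0$. Then $\log n=O(L\log^2L)$ and $\log\log n=\Omega(\log L)$, so $\varrho(n)=o(L^4)$. The running time is $2^{O(N^\zeta\log^2N)}$, and $N$ is polynomial in $m$.

Finally, $v_\infty\ge|E|$, so adding $|E|$ changes every objective value by at most a factor of two. □

## 6. Applications Beyond Graph Drawing

Chimani and Hungerländer also interpret MLVO as a scheduling problem. Levels are machines, nodes are pre-assigned unit jobs, and edges connect jobs that should finish at similar times. The proof of Theorem 4 bounds each edge separately, so it allows nonnegative edge weights, with $|E|$ replaced by the total weight.

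Extending the shortest possible time horizon by a factor $1+\varepsilon$ thus gives the guarantee of Theorem 4, measured against schedules with arbitrary idle time. The guarantee does not depend on the number of machines. Theorem 9 applies even if the machines form a line and only jobs on neighboring machines are related.

## 7. Conclusion

With a fixed fraction of spare width, the basic SDP of [6] gives ratio $O(\log^4n)$ for $\mathfrak d+|E|$ on all level graphs, and for $\mathfrak d$ itself when $v_\infty=\Omega(|E|)$. Under the randomized Exponential Time Hypothesis, no polynomial-time method improves this by more than a factor $O((\log\log n)^8)$. This includes rounding the relaxation strengthened by triangle inequalities and Lovász–Schrijver cuts in [6].

Two questions are not settled here. For proper graphs in which almost all edges can be vertical, our bounds leave the exponent between 4 and 5. For drawings of width exactly $\omega$, we prove only the lower bound.
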